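# Generating Nearly Random Spanning Trees of Undirected Graphs in Nearly Instance-Optimal Time

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

There are two fast ways to draw a random spanning tree of an undirected graph, and neither is always the better one. Wilson's loop-erased walk algorithm [22] takes time proportional to the mean hitting time $\tau$. On a dense, well-connected graph it never looks at most of the edges, but on a long path it crosses the same ones over and over. The algorithm of Anari, Liu, Oveis Gharan, Vinzant, and Vuong [4] takes time nearly linear in the number of edges $m$, but it reads all of them.

We give an algorithm that costs roughly what Wilson's would cost if crossing an edge for a second time were free. Like that of [4], it applies to undirected graphs, and its output has a prescribed total variation error $\delta$. It has the following properties:

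- Its expected time is always $O(\tau)$.
- On some graphs it is faster than both $\tau$ and $m$ by a factor of nearly the number of vertices.
- Up to polylogarithmic factors in the maximum commute time and $1/\delta$, it is optimal on *each* graph, among algorithms that have the same access to the input and work for all weighted multigraphs.

The method also gives linear time for unweighted graphs whose average degree is at least a certain power of $\log(m/\delta)$.

Let $G$ be a connected undirected graph with $n\ge2$ vertices and $m$ named edges of positive weights $w_e$. Loops and parallel edges are allowed. Let $\Upsilon(G)$ be the distribution on spanning trees in which the probability of a tree is proportional to the product of its weights. Orienting the edges toward a fixed or uniformly random vertex gives the rooted distributions of [22].

An edge has a *slot* at each of its endpoints, and a loop has one slot. The slots at $u$ are half-open intervals, of lengths $w_e$, that partition $[0,c_u)$, where $c_u$ is the weighted degree. We are given $n$, the numbers $c_u$, and a subroutine `Lookup`$(u,s)$. It returns the slot at $u$ containing $s$, with the name and other endpoint of its edge.

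For an unweighted graph `Lookup` is one access to an adjacency array, and in general it is a binary search in stored prefix sums. Calling it at a uniform point is the usual implementation of Wilson's `RandomSuccessor`$(u)$. We charge unit time for a lookup, an operation on reals, or a random draw.

Write $R(u,v)$ for effective resistance, and let

$$h=\Big(\sum_u c_u\Big)\max_{u,v}R(u,v)$$

be the maximum commute time. With root $r$, Wilson's algorithm calls `RandomSuccessor`$(u)$ an average of $c_uR(u,r)$ times. It therefore draws the slot of $e$ at $u$ an average of $w_eR(u,r)$ times. Capping each of these averages at one gives

$$W_r=\sum_u\ \sum_{e\text{ at }u}\min\{1,\ w_eR(u,r)\},\qquad W=\min_r W_r .$$

Without the caps, the average of $W_r$ over a stationary root would be $2\tau$. Also $c_uR(u,r)\ge1$ for $u\ne r$. Hence

$$n-1\le W\le 2\min\{m,\tau\}\le h .$$

The algorithm has two parts. `Prepare` (Figure 2) picks a root $r$ and estimates each $R(u,r)$. `Resample` (Figure 1) then repeatedly draws a sparse pool of edges, probing each vertex at a rate proportional to its estimate. It adds the current tree to the pool and draws the next tree from the result. `FastTree` runs these two parts alongside Wilson's algorithm, as described in §3.

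```
Resample(q, T)
    j ← ⌈log₂(4n/δ)⌉
    repeat j times
        X ← a fresh pool, containing each edge e with probability q_e
        T ← ExplicitTree(X ∪ T with weights w_e/q_e, error δ/(4j))
    return T
```

Figure 1: Turning an arbitrary spanning tree into a nearly random one.

**Theorem 1** *For every connected weighted undirected graph $G$ and every $0<\delta<1/2$,* `FastTree` *returns a spanning tree whose distribution is within $\delta$ of $\Upsilon(G)$ in total variation. Its expected time is $O(\tau)$, and with probability at least $1-\delta$ its time is*

$$O\big(W\operatorname{polylog}(h/\delta)\big).$$

*The algorithm is not told $m$, $\tau$, $h$, or $W$.*

For unweighted simple graphs $h\le n^3$, so the overhead is polylogarithmic in $n/\delta$.

Wilson illustrated his theorem with a clique on $n/3$ vertices to which two paths on $n/3$ vertices are attached. The cover time is $\Theta(n^3)$, while $\tau$ and $m$ are both $\Theta(n^2)$. Put $r$ in the clique. A clique vertex has $R(u,r)=O(1/n)$, and a path vertex has at most two slots, so $W=O(n)$. The time drops to $n\operatorname{polylog}(n/\delta)$.

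For a weighted example, join each pair $u\ne v$ in $\{1,\dots,n\}$ by an edge of weight $|u-v|^{-4}$. The potential $u\mapsto u$ has energy $O(n)$, so $R(u,v)=\Omega(|u-v|^2/n)$. Again $\tau$ and $m$ are $\Omega(n^2)$. But $R(u,v)\le n$, which gives $W=O(n^{5/4})$.

The parameter $W$ cannot be improved, even by an algorithm designed with a particular graph in mind.

**Theorem 2** *Suppose that an algorithm, given only $n$, the degrees $c_u$, and* `Lookup`, *samples within total variation $1/10$ of $\Upsilon$ on every connected weighted undirected graph, with loops and parallel edges allowed. If on a graph $G$ it makes at most $N$ lookups with probability at least $9/10$, then*

$$W(G)\le 4n+320N .$$

Writing down a tree takes $n-1$ steps, so every such algorithm needs time $\Omega(W)$ on every graph.

When the whole graph is to be read anyway, the logarithmic factors can be removed from the term in $m$.

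**Theorem 3** *Let a connected undirected graph be given as a list of edges with weights in $[1,\beta]$, where $\lfloor\log_2w_e\rfloor$ can be found in constant time. A tree within total variation $\delta$ of $\Upsilon(G)$ can be sampled in expected time*

$$O\big(m+n\operatorname{polylog}(m\beta/\delta)\big).$$

## 2. Relation to Previous Work

### 2.1. Random tree generation

Aldous [1] and Broder [6] sampled spanning trees within the cover time, and Wilson [22] reduced this to the mean hitting time. Kelner and Mądry [12] used Laplacian solvers to shortcut the walk. That approach led, through [16], to Schild's almost-linear algorithm [18]. Anari et al. [4] reached nearly linear time with a Markov chain on trees. Anari, Liu, and Vuong [5] showed that after nearly linear preprocessing each approximate sample costs $\tilde O(n)$.

| Tree algorithm | Running time | Output |
|---|---|---|
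| Aldous [1] / Broder [6] | $O(\text{cover time})$ | exact |
| Wilson [22] | $O(\tau)$ | exact |
| Kelner, Mądry [12] | $\tilde O(m\sqrt n)$ (unweighted) | approximate |
| Mądry, Straszak, Tarnawski [16] | $\tilde O(m^{4/3})$ (unweighted) | exact |
| Schild [18] | $m^{1+o(1)}\beta^{o(1)}$ | exact |
| Anari et al. [4] | $O(m\log m\log(m/\delta))$ | approximate |
| Theorem 1 | $O(\tau)$ and $W\operatorname{polylog}(h/\delta)$ | approximate |
| Theorem 3 | $O(m+n\operatorname{polylog}(m\beta/\delta))$ | approximate |

Table 1: Algorithms for undirected graphs. Here $\beta$ is the ratio of the largest weight to the smallest, and $\tilde O$ hides polylogarithmic factors.

Recent work extends approximate sampling to unweighted Eulerian digraphs, in time $\tilde O(m^{3/2})$ [2] and then $\tilde O(m)$ [23]. All of these successors to Wilson's algorithm read the entire graph. To our knowledge, the best classical bound for one tree of a general undirected graph was the smaller of $O(\tau)$ and the bound of [4].

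### 2.2. Sampling from sparse pools

`Resample` is a form of the domain sparsification of Anari and Dereziński [3] and of Anari, Liu, and Vuong [5], which is the closest earlier work. They first compute an overestimate for the marginal of every edge. We keep one number per vertex, find these numbers in sublinear time when $W$ is small, and show that the resulting pool size is unavoidable. We also give a short mixing proof, using the negative correlation theorem of Feder and Mihail [9] and path coupling [7].

The estimates use the sparsifiers and resistance embedding of Spielman and Srivastava [19]. Gradually lowering a regularizing term is due to Li, Miller, and Peng [14], and we follow the version of Kapralov et al. [10]. Lee [13] earlier obtained sublinear-time sparsifiers with additive error. Theorem 3 uses the uniform sampling idea of Cohen et al. [8], and hashes the resistance embedding as in [11]. The proof of Theorem 2 uses the hidden-edge method familiar from query lower bounds.

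## 3. Proofs of Theorems

We use the following standard facts [15]. Effective resistance is a metric, and it cannot increase when weights increase. An edge $e$ lies in a random spanning tree with probability $w_eR(e)$, where $R(e)$ is the resistance between its endpoints.

Given numbers $q_e\in(0,1]$ for the non-loop edges, a *$q$-pool* contains each such edge independently with probability $q_e$, at weight $\hat w_e=w_e/q_e$. Call $q$ *$K$-admissible* if every such edge has $q_e=1$ or $\hat w_eR(e)\le1/K$. Call a pool *good* if its Laplacian lies between half and twice the Laplacian of the graph. A good pool is connected and preserves all resistances to within a factor of 2.

We rely on five published results.

**(A)** If $q$ is $K$-admissible, a $q$-pool is good except with probability $2ne^{-K/8}$. This is the sampling theorem of [19], in the form given by the matrix Chernoff bound [21].

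**(B)** Given a connected graph with $M$ edges and weight ratio $\beta$, a procedure `Embed` finds vectors $z_u$ of dimension $O(\log(n/\eta))$ in time $M\operatorname{polylog}(M\beta/\eta)$. Except with probability $\eta$, they satisfy $R(u,v)\le\|z_u-z_v\|^2\le2R(u,v)$ for all $u,v$ [19]. (The projection dimension and solver in [19] are set for failure probability $\eta$.)

**(C)** Given a connected weighted graph with $M$ edges, a procedure `ExplicitTree` samples within total variation $\eta$ of $\Upsilon$ in time $O(M\log M\log(M/\eta))$ [4].

**(D)** If $0<\Pr[e\in T]<1$, then $\Pr[\mathcal A\mid e\in T]\le\Pr[\mathcal A\mid e\notin T]$ for every increasing event $\mathcal A$ that does not depend on $e$ [9], [15, ch. 4].

**(E)** Wilson's algorithm with a stationary root samples $\Upsilon$ exactly, with an average of $2\tau$ calls to `RandomSuccessor`. The unrooted tree is independent of the root and the popped cycles, and hence of the number of calls [22, proofs of Theorems 1 and 2].

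We begin with `Resample`.

**Lemma 4** *If $q$ is $K$-admissible with $K\ge16+8\ln(16n)$, then from any starting tree the output of* `Resample` *is within $\delta/2$ of $\Upsilon(G)$.*

**Proof:** The calls to `ExplicitTree` contribute error at most $\delta/4$ in all, so suppose that they are exact.

Let $T$ have distribution $\Upsilon(G)$. For a tree $T_0$ and an edge set $Y\supseteq T_0$,

$$\Pr[T=T_0,\ X\cup T=Y]\ \propto\ \prod_{e\in T_0}w_e\prod_{e\in Y\setminus T_0}q_e\prod_{e\notin Y}(1-q_e)=\Pr[X=Y]\prod_{e\in T_0}\hat w_e .$$

So a step redraws $T$ from its conditional distribution given $X\cup T$, and $\Upsilon(G)$ is stationary.

Put the metric $d(T,T')=|T\setminus T'|$ on spanning trees. The *transport distance* between two distributions is the least expected value of $d$ over their couplings.

Consider adding an edge $e$ to a connected graph $H$, with weights $\hat w$ throughout. Conditioned on avoiding $e$, the random tree of $H+e$ has distribution $\Upsilon(H)$. Conditioned on containing $e$, its other edges can be coupled to lie inside a $\Upsilon(H)$ tree, by (D) and Strassen's theorem [20]. The two trees are then at distance 1. So the transport distance between $\Upsilon(H)$ and $\Upsilon(H+e)$ is at most

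$$\hat w_eR_{H+e}(e)\le\min\{1,\ \hat w_eR_H(e)\}.\tag{1}$$

Now take a step from each of two trees $T$ and $T'$, using the same pool $X$. Both $X\cup T$ and $X\cup T'$ are connected, and each becomes $X\cup T\cup T'$ after at most $d(T,T')$ additions of an edge. An added edge is missing from $X$, so it has $q_e<1$ and hence $\hat w_eR(e)\le1/K$.

Every intermediate graph contains $X$. If $X$ is good, (1) is therefore at most $2/K\le1/8$ for each addition. By (A), $X$ fails to be good with probability at most $1/8$. So the new trees can be coupled at expected distance at most

$$2\,d(T,T')\left(\tfrac18+\tfrac18\right)=\tfrac12\,d(T,T').$$

Start the second tree from $\Upsilon(G)$. After $j$ steps the trees differ with probability at most $n2^{-j}\le\delta/4$. □

Next we draw pools without reading the graph. Define

$$\varphi_u(\rho)=\sum_{e\text{ at }u}\min\{1,\rho w_e\},$$

so that $W_r=\sum_u\varphi_u(R(u,r))$. Each $\varphi_u$ is continuous, nondecreasing, and concave, with $\varphi_u(0)=0$. Thus it is subadditive, and $\varphi_u(t\rho)\le t\varphi_u(\rho)$ for $t\ge1$.

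`Pool`$(\rho)$ takes a rate $\rho_u\ge0$ for each vertex, with at most one rate equal to zero. At each $u$ with $\rho_u>0$ it makes two passes over $[0,c_u)$. The first finds the slots that contain a multiple of $1/\rho_u$. The second finds the slots that contain a point of a Poisson process of rate $\rho_u$. After each lookup the pass skips to the end of the slot, so it pays once for each slot found.

A non-loop edge is *owned* by its endpoint of larger rate, with ties broken by vertex number. If $u$ owns $e$ and $\rho_uw_e\ge1$, the first pass finds $e$, and we keep it. If $u$ owns $e$ and $\rho_uw_e<1$, we keep $e$ when the second pass at $u$ finds it. The result is a $q$-pool in which each edge $e=uv$ has

$$q_e=1\qquad\text{or}\qquad \hat w_e\le \frac{2}{\max\{\rho_u,\rho_v\}},\tag{2}$$

since $1-e^{-x}\ge x/2$ for $0\le x\le1$. In both cases $\hat w_e\ge1/\max\{\rho_u,\rho_v\}$.

**Lemma 5** *Let $\Phi=\sum_u\varphi_u(\rho_u)$ and $K>0$. Except with probability $2e^{-K}$, the number of lookups made by* `Pool`$(\rho)$ *lies between $\Phi/4-K$ and $4\Phi+n+K$.*

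**Proof:** Suppose that $u$ has $k$ slots of length at least $1/\rho_u$. The other slots form at most $k+1$ runs, and a run of length $\ell$ contains at most $\rho_u\ell+1$ multiples of $1/\rho_u$. So the first passes make at most $2\Phi+n$ lookups in all.

The number $S$ of lookups in the second passes is a sum of independent indicators, with mean between $\Phi/2$ and $\Phi$. Hence $E[e^{S}]\le e^{2\Phi}$ and $E[e^{-S}]\le e^{-\Phi/4}$. Apply Markov's inequality to each. □

A stationary root need not make $W_r$ small, because a few heavy edges can carry most of the stationary mass. `PickRoot`$(b)$ instead draws $8b$ slots *without replacement*, with probabilities proportional to length, stopping early if none remain. It returns the vertex of a uniformly random one of the slots drawn. Keeping the undrawn intervals in a balanced search tree, this takes $O(b\log b)$ time for $b\ge n$.

**Lemma 6** *If $b\ge\max\{n,W\}$, then with probability at least $3/4$,* `PickRoot`$(b)$ *returns a vertex $r$ with $W_r\le33b$.*

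**Proof:** Let $k=8b$. If there are at most $4k$ slots, then every $W_r$ is at most $32b$. Otherwise choose a number $\rho$ with $\sum_u\varphi_u(\rho)=4k$.

Give each slot an independent exponential clock whose rate is its length. We may take the slots drawn to be the first $k$ to ring. The number that ring by time $\rho$ has mean at least $2k$ and variance at most its mean. By Chebyshev's inequality it is less than $k$ with probability at most $2/k\le1/8$.

Choose $r^*$ with $W_{r^*}=W$, and call $u$ *far* if $R(u,r^*)>\rho$. The expected number of slots at far vertices that ring by time $\rho$ is at most

$$\sum_{u\text{ far}}\varphi_u(\rho)\le W\le b .$$

So $r$ is far with probability at most $1/8+b/k=1/4$. If $r$ is not far, then

$$W_r\le\sum_u\varphi_u\big(R(u,r^*)+\rho\big)\le W+4k\le33b. \qquad\square$$

```
Prepare
    for b ← n, 2n, 4n, ...
        repeat ⌈log₂(10/δ)⌉ times
            result ← Try(PickRoot(b), b)
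            if result ≠ Failure then return result

Try(r, b)
    λ ← 2 max_u c_u
    a_r ← 0;  a_u ← 1/λ for u ≠ r
    while λ Σ_u a_u > 1/2
        λ ← λ/2
        X ← Pool(8K·a), plus an edge of weight λ from each u ≠ r to r
        z ← Embed(X)
        a_u ← 2‖z_u − z_r‖² for all u
    ρ ← 8K·a
    X ← Pool(ρ)
    if X is disconnected then return Failure
    return ρ and any spanning tree of X
```

Figure 2: Finding the rates. `Try` also returns `Failure` as soon as a call to `Pool` exceeds $10^4Kb$ lookups.

Number the calls to `Pool` and `Embed` consecutively over the whole execution of `Prepare`. For the $i$th call use

$$\eta=\frac{\delta}{10i^2},\qquad K=16+8\ln(16n/\eta).$$

Say that a call *errs* if it violates an applicable guarantee of (A), (B), or Lemma 5. An interrupted pool is judged as though it had been completed. Given the past, each call errs with probability at most its $\eta$. So the probability that any call ever errs is less than $\delta/6$.

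**Lemma 7** *Suppose that no call errs. Then:*

1. `Try`$(r,b)$ *makes $O(\log h)$ calls, and each graph it embeds has weight ratio $O(nKh)$.*
2. *If it returns $\rho$, then* `Pool`$(\rho)$ *is $K$-admissible for $G$ and $\sum_u\varphi_u(\rho_u)=O(Kb)$, where $K$ has its final value.*
3. *If $b\ge n$ and $W_r\le33b$, it does not return* `Failure`.

**Proof:** Let $L$ be the Laplacian of $G$ with the row and column of $r$ deleted. Let $G_\lambda$ be $G$ with an extra edge of weight $\lambda$ from each $u\ne r$ to $r$. The resistance from $u\neq r$ to $r$ in $G_\lambda$ is

$$R_\lambda(u)=(L+\lambda I)^{-1}_{uu},$$

and we set $R_\lambda(r)=0$. We have $R_\lambda(u)\le R(u,r)$ and $R_{\lambda/2}(u)\le2R_\lambda(u)$. We claim that at each test of the `while` loop,

$$R_\lambda(u)\le a_u\le8R_\lambda(u)\quad\text{for all }u.\tag{3}$$

This holds for the initial value $\lambda_0=2\max_uc_u$, since $0\preceq L\preceq\lambda_0I$.

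After $\lambda$ is halved we have $R_\lambda(u)\le2a_u$. By (2) and the triangle inequality, an edge $e=uv$ with $q_e<1$ then satisfies

$$\hat w_eR_{G_\lambda}(e)\le\frac{2\,(2a_u+2a_v)}{8K\max\{a_u,a_v\}}\le\frac1K .\tag{4}$$

So $X$ is a $K$-admissible pool for $G_\lambda$, the extra edges having probability 1, and it is good. Its resistances are within a factor of 2 of those of $G_\lambda$, and (B) restores (3).

Let $R_{\max}=\max_{u,v}R(u,v)$. By (3), the loop ends once $\lambda\le1/(16nR_{\max})$. Since $\lambda_0R_{\max}\le2h$ and $n\le h+1$, there are $O(\log h)$ rounds. For $u\neq r$, every rate used satisfies

$$4K/\lambda_0\le\rho_u\le64K\,R(u,r).\tag{5}$$

So the weights in $X$ lie between $1/(64nKR_{\max})$ and $\lambda_0$. This proves part 1.

When the loop ends, the trace of $\lambda(L+\lambda I)^{-1}$ is at most $1/2$. Every eigenvalue of $L$ is therefore at least $\lambda$, which gives $R(u,r)\le2R_\lambda(u)\le2a_u$. The calculation (4) now shows that the last pool is $K$-admissible for $G$ itself. If that pool finishes within $10^4Kb$ lookups, the lower bound in Lemma 5 gives $\sum_u\varphi_u(\rho_u)=O(Kb)$. This proves part 2.

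If $W_r\le33b$, then by (5) every pool has $\Phi\le64KW_r\le2112Kb$. By Lemma 5 none exceeds $10^4Kb$ lookups. The last pool is good, so it is connected. This proves part 3. □

**Proof of Theorem 1:** Suppose first that `Prepare` returns with no call having erred. By Lemmas 5 and 7, all the pools drawn by `Resample` at the returned rates take $O(Kb)$ lookups, except with probability $2je^{-K}\le\delta/10$. By (C), `Resample` then finishes within a computable allowance

$$B=O\big(jKb\log^2(jKb/\delta)\big).$$

`FastTree` starts Wilson's algorithm from a stationary root, and performs one step of `Prepare` after each call to `RandomSuccessor`. If `Prepare` returns, Wilson's algorithm is allowed $B$ more calls. If Wilson's algorithm finishes at any point up to then, its tree is the output. Otherwise `FastTree` runs `Resample` for at most $B$ steps and outputs its tree, or its starting tree if time runs out. The three procedures use independent randomness.

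The total time is at most a constant times the number of calls in a complete run of Wilson's algorithm. By (E) its expectation is $O(\tau)$.

Which procedure supplies the output depends only on that number of calls and on the execution of `Prepare`. Condition on both. By (E), Wilson's tree still has distribution $\Upsilon(G)$. If no call erred, then by Lemmas 4 and 7 the tree from `Resample` is within $\delta/2+\delta/10$ of $\Upsilon(G)$, counting the time limit. The total error is less than $\delta/2+\delta/10+\delta/6<\delta$.

Finally, the first budget $b\ge W$ is at most $2W$, since $n\le2W$. By Lemma 6, some root drawn at this budget has $W_r\le33b$, except with probability $\delta/10$. So except with probability $\delta/10+\delta/6$, `Prepare` returns by the end of this budget with no call having erred.

In that case it has made $O(\log^2h\,\log(1/\delta))$ calls, so $K=O(\log(h/\delta))$ throughout. By the limit on lookups, Lemma 7, and (B), each call takes time $W\operatorname{polylog}(h/\delta)$. The calls to `PickRoot` and the allowance $B$ obey the same bound. □

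For the lower bound we show that if two distant vertices are both probed too little, an edge can be hidden between them.

**Proof of Theorem 2:** Run the algorithm on $G$. Let $p_e$ be the probability that one of its first $N$ lookups returns a slot of $e$, and let $P_u=\sum_{e\text{ at }u}p_e$. Then $\sum_uP_u\le2N$.

Call $u$ *$\rho$-neglected* if $\varphi_u(\rho)\ge1+40P_u$. At such a vertex, the edges with $p_e>\min\{1,\rho w_e\}/40$ contribute at most $40P_u$ to $\varphi_u(\rho)$. Choosing greedily from the others gives a set $A_u$ of edges at $u$ with

$$1\le\sum_{e\in A_u}\min\{1,\rho w_e\}\le2,\qquad \sum_{e\in A_u}p_e\le\frac1{20}.$$

We claim that if $u\ne v$ are both $\rho$-neglected, then $R(u,v)<4\rho$. Suppose not, and let $\varepsilon=1/(4\rho)$.

The edges of $A_u$ weigh at least $1/\rho$ in all. We can therefore remove total weight $\varepsilon$ from them, taking at most a quarter of each. Do the same for $A_v$. An edge in both sets keeps at least half of its weight. Shorten the slots of these edges accordingly, without moving any other slot.

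The pieces freed at $u$ by $A_u$ have total length $\varepsilon$, as do those freed at $v$ by $A_v$. Subdivide them so that they pair off by length, and make each pair a new edge joining $u$ to $v$. Turn all other freed pieces into loops. The resulting graph $G'$ is connected and has the same degrees as $G$. It answers every lookup outside $A_u\cup A_v$ as $G$ does.

Let $R'$ be the resistance between $u$ and $v$ in $G'$ without the new edges. Weights have only decreased, so $R'\ge R(u,v)\ge4\rho$. A random tree of $G'$ contains a new edge with probability

$$\frac{\varepsilon R'}{1+\varepsilon R'}\ge\frac12 .$$

On $G$, however, with probability at least $1-\frac1{10}-\frac1{10}-\frac1{10}$ the algorithm makes at most $N$ lookups, sees no edge of $A_u\cup A_v$, and outputs a tree of $G$. With the same random choices it does the same on $G'$. Its error on $G'$ is then at least $\frac7{10}-\frac12>\frac1{10}$. This contradiction proves the claim.

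Let $\rho_u$ be the least $\rho$ for which $u$ is $\rho$-neglected, or $\infty$ if there is none. Let $r$ minimize $\rho_u$. If $u\ne r$ and $\rho_u<\infty$, then both $u$ and $r$ are $\rho_u$-neglected, so

$$\varphi_u(R(u,r))\le\varphi_u(4\rho_u)\le4\varphi_u(\rho_u)=4(1+40P_u).$$

The same bound on $\varphi_u(R(u,r))$ is immediate when $u=r$ or $\rho_u=\infty$. Summing over $u$ gives $W\le W_r\le4n+320N$. □

**Proof of Theorem 3:** Discard the loops, and let $K=16+8\ln(16n)$. Let $\Lambda\ge1$ be a sufficiently large fixed power of $\log(2m\beta/\delta)$. Then on $M\le m$ edges, `Embed` with $\eta=\delta/(4mn)$ takes time $O((M+n)\Lambda)$, and so does all of `Resample` when its pools have average size $M$. It remains to find admissible probabilities with a small sum, spending constant time per edge.

Form $H$ by keeping each edge, at its original weight, with probability $1/\Lambda$. Embed each component of $H$, using a common dimension $D$. This takes expected time $O(m+n\Lambda)$. Some embedding fails with probability at most $\delta/(4m)$. That event adds at most $\delta/4$ to the error and $O(\Lambda)$ to the expected cost of `Resample`, so we set it aside.

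For each integer $0\le i\le\log_2\beta$, take a uniformly shifted cubic grid in $\mathbb R^D$ of side $s_i$, where

$$s_i^2=\frac1{2^{i+1}DK\Lambda}.$$

The $i$th label of $u$ consists of its component in $H$ and the cell containing $z_u$. Sorting turns all the labels into integers in time $n\operatorname{polylog}(m\beta/\delta)$.

For an edge $e=uv$ with $\lfloor\log_2w_e\rfloor=i$, set $q_e=1/\Lambda$ if the $i$th labels of $u$ and $v$ agree, and $q_e=1$ otherwise. In the first case

$$R(e)\le R_H(e)\le\|z_u-z_v\|^2\le Ds_i^2,$$

so $\hat w_eR(e)\le1/K$. Thus $q$ is $K$-admissible.

Let $x_e=\min\{1,w_eR_H(e)\}$, with $R_H=\infty$ between different components. Within a component, the grid separates $z_u$ from $z_v$ with probability at most $\sqrt D\,\|z_u-z_v\|/s_i$. In all cases, then, the labels differ with probability at most $2D\sqrt{K\Lambda x_e}$.

To bound the $x_e$, put $y_e=w_eR_{H\cup\{e\}}(e)$. The parallel law gives $y_e\ge x_e/2$. The value $y_e$ is independent of whether $e\in H$. Also $\sum_{e\in H}y_e<n$, since this sum is the number of edges in a spanning forest of $H$. Hence $E\sum_ex_e\le2n\Lambda$.

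By the Cauchy–Schwarz inequality, the expected number of edges whose labels differ is at most

$$2D\sqrt{K\Lambda}\,\sqrt{2mn\Lambda}\ \le\ \frac m\Lambda+2D^2K\Lambda^3n .$$

The expected size of a pool is therefore at most $2m/\Lambda+2D^2K\Lambda^3n$. A pool can be drawn in time proportional to its size, by taking geometric skips through the list of edges with $q_e=1/\Lambda$.

Find any spanning tree in $O(m)$ time and run `Resample` from it. The expected time is as claimed, and by Lemma 4 the total error is less than $\delta$. □

## Note

Wilson's algorithm is exact and also handles directed graphs. The new time bounds here are proved only for undirected graphs and positive error $\delta$. We do not know whether time nearly linear in $W$ can be achieved with no error, or for directed graphs. The lower bound uses reweighted and parallel edges, so it does not cover algorithms that are promised an unweighted simple graph.

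## References

[1] D. Aldous. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.*, 1990.

[2] N. Anari. Sampling directed Eulerian tours in $\tilde O(m^{3/2})$ time. arXiv:2605.29566, 2026.

[3] N. Anari and M. Dereziński. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. *FOCS*, 2020.

[4] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*, 2021.

[5] N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*, 2022.

[6] A. Broder. Generating random spanning trees. *FOCS*, 1989.

[7] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

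[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[9] T. Feder and M. Mihail. Balanced matroids. *STOC*, 1992.

[10] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[11] M. Kapralov, A. Mousavifar, C. Musco, C. Musco, N. Nouri, A. Sidford, and J. Tardos. Fast and space efficient spectral sparsification in dynamic streams. *SODA*, 2020.

[12] J. Kelner and A. Mądry. Faster generation of random spanning trees. *FOCS*, 2009.

[13] Y. T. Lee. Probabilistic spectral sparsification in sublinear time. arXiv preprint, 2014.

[14] M. Li, G. L. Miller, and R. Peng. Iterative row sampling. *FOCS*, 2013.

[15] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[16] A. Mądry, D. Straszak, and J. Tarnawski. Fast generation of random spanning trees and the effective resistance metric. *SODA*, 2015.

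[17] J. G. Propp and D. B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 27:170–217, 1998.

[18] A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. *STOC*, 2018.

[19] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[20] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996. Journal version in [17].

[23] Sampling directed Eulerian tours in $\tilde O(m)$ time. arXiv:2612.48814.
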